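# A short proof of the large sample properties of the quantile normalization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gallón, Loubes and Maza (2013) studied the quantile normalization of $m$ randomly warped samples of size $n$. Their main theorem asserts strong consistency and, when $\sqrt m/n\to0$, asymptotic normality. We give a short proof in which the only limit theorems are the strong law and the central limit theorem for i.i.d. variables. We assume that the endpoints of the supports are square integrable and that the mean quantile function is continuous at the levels considered. For normality, this function must also have a linear approximation with quadratic error. These conditions follow from the hypotheses used in the original proof. An example shows that the last one cannot simply be omitted. Unbounded supports are treated at interior levels under a moment condition.

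*Keywords:* Curve registration; Normalization; Order statistics; Structural expectation; Wasserstein barycenter

## 1. Introduction

Intensities recorded on different microarrays often have different distributions for purely technical reasons, and must be brought to a common scale before they are compared. The quantile normalization of Bolstad et al. [4] builds this scale by sorting each of the $m$ arrays and averaging, for each rank $j=1,\dots,n$, the $m$ values of that rank. The result is the Wasserstein barycenter [1] of the empirical distributions.

Gallón, Loubes and Maza [10] analyzed the method in a random warping model, where its target is the structural expectation of [9]. Their Theorem 2 states that the estimator is strongly consistent, and asymptotically Gaussian for bounded data when $\sqrt m/n\to0$. For consistency, they combine a strong law in a Banach space with the consistency of sample quantiles. For normality, they expand the means, variances and covariances of the order statistics by the formulae of David and Johnson [7], and then check Lyapunov's condition for a triangular array. This is the only earlier proof of the whole statement known to us.

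The estimator has also been studied under other names. Zhang and Müller [15] consider quantile synchronization, Bigot et al. [3] compute and bound the Wasserstein risk, and Bourarach et al. [5] obtain minimax rates for the barycenter. Peng et al. [13, Section 3.2] state asymptotic normality under conditions that make the average error of the sample quantiles negligible at the scale $m^{-1/2}$. This negligibility is the point that has to be proved here.

Our proof compares each order statistic with the true quantile of its own array. The largest discrepancy over all sample sizes $n\ge N$ tends to zero in mean square, by dominated convergence. This one fact gives almost sure convergence jointly in $m$ and $n$, and it reduces the fluctuations to those of a single i.i.d. sequence. What remains is a bias, which is bounded by one Taylor inequality for one deterministic function. No Banach space theory, expansion of moments, covariance calculation or limit theorem for triangular arrays is needed.

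The ingredients are not new. Taking the supremum over the tail of a sequence is the device behind the ergodic theorem of Maker [12] and Breiman [6]. The fact that the expected order statistics are those of the barycenter underlies [3, Theorem 3.1] and is stated in [14, Proposition 3.3]. Uniformity comes from the usual Glivenko–Cantelli grid argument. We prove each of these steps where it is used.

Section 2 sets up the model and Section 3 states the theorem. Section 4 checks that it contains the result of [10] and discusses the assumptions. Section 5 concludes. The proofs are in Appendix A, and the first two of them form the entire proof of the theorem.

## 2. Statistical model for warped densities

Let $F$ be a distribution function with quantile function $q$. Let $H_1,H_2,\dots$ be i.i.d. random increasing homeomorphisms of $\mathbb R$, with finite variance at each point, mean function $\phi$ and covariance function $\vartheta$. Given the $H_i$, the observations $X_{i,j}$, $i,j\ge1$, are independent, and $X_{i,j}$ has distribution function $F_i=F\circ H_i^{-1}$ and density $f_i$.

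The quantile function of $F_i$ and the *structural expectation* are
$$q_i=H_i\circ q,\qquad q_{SE}=\mathbf E\,q_1=\phi\circ q .$$
Both are nondecreasing. Quantile functions are defined at $0$ and $1$ by their one-sided limits, so that $q_i(0)$ and $q_i(1)$ are the endpoints of the support of $F_i$.

Since $F_i$ is continuous, the variables $U_{i,j}=F_i(X_{i,j})$ are i.i.d. uniform on $[0,1]$ and independent of the warpings. The order statistics of the first $n$ observations therefore satisfy
$$X_{i,j:n}=q_i(U_{i,j:n})\quad\text{a.s.} \tag{1}$$
The variable $U_{i,j:n}$ has the $\mathrm{Beta}(j,n+1-j)$ law (see [8]), so
$$\mathbf E\,U_{i,j:n}=\alpha_j:=\frac{j}{n+1},\qquad \mathbf{Var}\,U_{i,j:n}=\frac{\alpha_j(1-\alpha_j)}{n+2}. \tag{2}$$

We use two assumptions. The second concerns a single level $\alpha\in[0,1]$.

**B1.** The endpoints $q_1(0)$ and $q_1(1)$ have finite second moments.

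**B2.** There is a constant $a$ such that, as $u\to\alpha$ in $[0,1]$,
$$q_{SE}(u)=q_{SE}(\alpha)+a(u-\alpha)+O\big((u-\alpha)^2\big).$$

## 3. Asymptotic behavior of the quantile normalization method

The quantile normalization estimator is
$$\overline{\hat q}_j=\frac1m\sum_{i=1}^m X_{i,j:n},\qquad j=1,\dots,n .$$
Ranks $j=j(n)$ are nonrandom. The notation $m,n\to\infty$ means $\min(m,n)\to\infty$, with no relation between $m$ and $n$ unless one is stated.

**Theorem 1.** *Assume B1.*

*(i) If $q_{SE}$ is continuous at $\alpha\in[0,1]$ and $j/n\to\alpha$, then*
$$\overline{\hat q}_j\xrightarrow[m,n\to\infty]{a.s.}q_{SE}(\alpha). \tag{3}$$
*If $q_{SE}$ is continuous on $[0,1]$, then*
$$\max_{1\le j\le n}\big|\overline{\hat q}_j-q_{SE}(\alpha_j)\big|\xrightarrow[m,n\to\infty]{a.s.}0. \tag{4}$$

*(ii) Let B2 hold at fixed levels $u_1,\dots,u_K\in[0,1]$, and let $j_k=nu_k+O(1)$. If $\sqrt m/n\to0$, then*
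$$\sqrt m\begin{bmatrix}\overline{\hat q}_{j_1}-q_{SE}(u_1)\\ \vdots\\ \overline{\hat q}_{j_K}-q_{SE}(u_K)\end{bmatrix}\xrightarrow[m,n\to\infty]{\mathcal D}\mathcal N_K(\mathbf 0,\boldsymbol\Sigma),\qquad \Sigma_{k,k'}=\vartheta\big(q(u_k),q(u_{k'})\big). \tag{5}$$

The theorem rests on a proposition about a single array. For a level $\alpha$ and ranks $j=j(n)$, put
$$R_{i,n}=X_{i,j:n}-q_i(\alpha),\qquad D_{i,N}=\sup_{n\ge N}|R_{i,n}| .$$
For fixed $n$ and $N$, these variables are i.i.d. in $i$.

**Proposition 1.** *Assume B1.*

*(a) If $q_{SE}$ is continuous at $\alpha$ and $j/n\to\alpha$, then $\mathbf E D_{1,N}^2\to0$ as $N\to\infty$.*

*(b) If B2 holds at $\alpha$ and $j=n\alpha+O(1)$, then $\mathbf E R_{1,n}=O(1/n)$.*

## 4. Comparison with the original assumptions

The hypotheses of [10, Theorem 2] appear in several places in that article.

- Its Section 2 takes the quantile functions to be finite on $[0,1]$.
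- Its Proposition 1, which is invoked for consistency, requires the quantile of $F_i$ to be unique.
- The theorem itself requires, for normality, *compactly central data*: $|X_{i,j:n}-\mathbf EX_{i,j:n}|\le L<\infty$.
- Its appendix, in the expansions used for normality, requires $f_i>C>0$ at the quantiles involved, and a bound $M$ on $|f_i'|$, $|f_i''|$ and $|f_i'''|$.

Ranks and levels are linked in [10, Section 3] by $(j-1)/n<\alpha\le j/n$, so that $j=n\alpha+O(1)$. The next proposition therefore shows that Theorem 1 contains the original result.

**Proposition 2.** *(a) B1 holds if $q(0)$ and $q(1)$ are finite. It also holds if the data are compactly central.*

*(b) The function $q_{SE}$ is continuous at each $\alpha\in(0,1)$ at which the quantile of $F_1$ is almost surely unique. Under B1 it is also continuous at $0$ and $1$.*

*(c) Assume B1, and let $[b,c]$ be a neighborhood of $\alpha$ relative to $[0,1]$. Suppose that, for constants $C>0$ and $M$, almost surely $f_1\ge C$ and $|f_1'|\le M$ on $(q_1(b),q_1(c))$. Then B2 holds at $\alpha$.*

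The bounds on the derivatives are not repeated in the printed statement of [10, Theorem 2]. Some such condition must be read as part of it, because the statement is otherwise false. The condition $\sqrt m/n\to0$ cannot be weakened to $\sqrt m/n=O(1)$ either.

**Proposition 3.** *Let $H_i(t)=t+\xi_i$, with $\xi_i$ uniform on $[-1,1]$. For odd $n$, let $j=(n+1)/2$ and $Z_{m,n}=\sqrt m\,\big(\overline{\hat q}_j-q_{SE}(1/2)\big)$.*

*(a) If $q(u)=u+(u-1/2)_+^{3/2}$ and $m=\lfloor n^{7/4}\rfloor$, then $\sqrt m/n\to0$ but $Z_{m,n}\to+\infty$ in probability.*

*(b) If $q(u)=u+(u-1/2)^2/2$ and $m=n^2$, then $Z_{m,n}$ converges in distribution to $\mathcal N(1/8,1/3)$.*

In both examples the data are bounded, the densities are continuous and bounded below on their supports, and Assumptions A1 and A2 of [10] hold. In (b) the densities are also smooth on their supports.

Assumption B1 excludes unbounded supports, such as those of the Gaussian mixtures simulated in [10]. At interior levels, one additional tail estimate covers them.

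**Proposition 4.** *Do not assume B1.*

*(a) Let $q_{SE}$ be continuous at $\alpha\in(0,1)$ and let $j/n\to\alpha$. Then (3) holds if and only if $\mathbf E|X_{1,r:s}|<\infty$ for some $1\le r\le s$. The iterated limit, first in $n$ and then in $m$, equals $q_{SE}(\alpha)$ almost surely even without this condition.*

*(b) Theorem 1(ii) holds for levels in $(0,1)$ if $\mathbf EX_{1,r:s}^2<\infty$ for some $1\le r\le s$.*

## 5. Conclusions

Under B1 and continuity of $q_{SE}$, the sampling noise within the arrays disappears by dominated convergence, whatever the relative sizes of $m$ and $n$. Smoothness and the condition $\sqrt m/n\to0$ serve only to remove the bias. Since the bias depends on the model only through $q_{SE}$, no regularity of the individual densities is required.

## Appendix A

**Proof of Proposition 1.** Write $V_n=U_{1,j:n}$. By (1), $R_{1,n}=q_1(V_n)-q_1(\alpha)$.

(a) Almost surely, for every rational $t\in[0,1]$, the proportion of $U_{1,1},\dots,U_{1,n}$ below $t$ tends to $t$. Since $j/n\to\alpha$, this forces $V_n\to\alpha$. The jump of $q_1$ at $\alpha$ is nonnegative, and its mean is the jump of $q_{SE}$, which is zero. Hence $q_1$ is almost surely continuous at $\alpha$. It follows that $R_{1,n}\to0$, that is, $D_{1,N}\to0$, almost surely. As $D_{1,N}\le q_1(1)-q_1(0)\in L^2$, dominated convergence gives (a).

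(b) Since $q_{SE}$ is bounded, B2 provides a constant $B$ such that
$$|q_{SE}(u)-q_{SE}(\alpha)-a(u-\alpha)|\le B(u-\alpha)^2\qquad\text{for all }u\in[0,1]. \tag{A.1}$$
Since $q_1$ and $V_n$ are independent, $\mathbf E\,q_1(V_n)=\mathbf E\,q_{SE}(V_n)$. Put $u=V_n$ in (A.1) and take expectations. By (2) and $\alpha_j-\alpha=O(1/n)$,
$$|\mathbf ER_{1,n}|\le |a|\,|\alpha_j-\alpha|+B\big[\mathbf{Var}\,V_n+(\alpha_j-\alpha)^2\big]=O(1/n).\qquad\square$$

**Proof of Theorem 1.** (i) For all $n\ge N$,
$$\big|\overline{\hat q}_j-q_{SE}(\alpha)\big|\le\Big|\frac1m\sum_{i=1}^m q_i(\alpha)-q_{SE}(\alpha)\Big|+\frac1m\sum_{i=1}^m D_{i,N}.$$
The right side does not involve $n$. By the strong law, almost surely, for every $N$ it tends to $\mathbf ED_{1,N}$ as $m\to\infty$. This limit is arbitrarily small by Proposition 1(a), which proves (3).

For (4), fix an integer $p\ge1$ and apply (3) to the ranks $\ell_k=\max(1,\lceil kn/p\rceil)$, $k=0,\dots,p$. Every rank lies in some interval $[\ell_{k-1},\ell_k]$, and both $\overline{\hat q}_j$ and $q_{SE}(\alpha_j)$ are nondecreasing in $j$. Thus, almost surely,
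$$\limsup_{m,n\to\infty}\ \max_j\big|\overline{\hat q}_j-q_{SE}(\alpha_j)\big|\le\max_{1\le k\le p}\Big[q_{SE}\Big(\frac kp\Big)-q_{SE}\Big(\frac{k-1}p\Big)\Big].$$
The bound tends to zero as $p\to\infty$, by uniform continuity.

(ii) For each pair $(\alpha,j)=(u_k,j_k)$,
$$\sqrt m\big(\overline{\hat q}_j-q_{SE}(\alpha)\big)=\frac1{\sqrt m}\sum_{i=1}^m\big(q_i(\alpha)-q_{SE}(\alpha)\big)+\frac1{\sqrt m}\sum_{i=1}^m\big(R_{i,n}-\mathbf ER_{i,n}\big)+\sqrt m\,\mathbf ER_{1,n}. \tag{A.2}$$
The second term is centered, with variance $\mathbf{Var}\,R_{1,n}\le\mathbf ED_{1,n}^2\to0$ by Proposition 1(a). The third is $O(\sqrt m/n)\to0$ by Proposition 1(b). The first terms, for $k=1,\dots,K$, form the centered and normalized sum of the i.i.d. vectors $(q_i(u_1),\dots,q_i(u_K))$, whose covariance matrix is $\boldsymbol\Sigma$. The central limit theorem and Slutsky's lemma give (5). $\square$

The remaining proofs concern Section 4 only.

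**Proof of Proposition 2.** (a) If $q(0)$ and $q(1)$ are finite, then $q_1(0)=H_1(q(0))$ and $q_1(1)=H_1(q(1))$ have finite variance.

Suppose instead that the data are compactly central, and fix $j$ and $n$. The variable $U_{1,j:n}$ has a positive density on $(0,1)$ and is independent of $q_1$. By (1) and Fubini's theorem, almost surely $|q_1(u)-\mathbf EX_{1,j:n}|\le L$ for almost every $u$. Letting $u$ tend to $0$ and to $1$ shows that both endpoints are bounded.

(b) Uniqueness of the quantile means that $q_1$ is continuous at $\alpha$. At $0$ and $1$, continuity of $q_1$ holds by definition. By monotonicity, $|q_1|$ is dominated on a closed interval by the sum of its values at the two ends. Dominated convergence then transfers continuity to $q_{SE}$.

(c) On $(b,c)$ we have
$$0<q_1'=\frac1{f_1\circ q_1}\le\frac1C,\qquad |q_1''|=\frac{|f_1'\circ q_1|}{(f_1\circ q_1)^3}\le\frac M{C^3}.$$
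So $q_1'$ extends continuously to $[b,c]$, and for $u,v\in[b,c]$,
$$|q_1(u)-q_1(v)-q_1'(v)(u-v)|\le \frac{M}{2C^3}(u-v)^2. \tag{A.3}$$
Taking expectations with $v=\alpha$ gives B2, with $a=\mathbf Eq_1'(\alpha)$. $\square$

**Remark.** The proof in [10] centers the estimator at $q_{SE}(\alpha_j)$. Under the hypotheses of Proposition 2(c) at each level, (5) holds with this centering for any ranks with $j_k/n\to u_k$. Indeed, by (A.3) and the boundedness of $q_{SE}$, an inequality of the form (A.1) holds around every point sufficiently close to $u_k$, with a common $B$. Using it around $\alpha_{j_k}$ gives $\mathbf EX_{1,j_k:n}-q_{SE}(\alpha_{j_k})=O(1/n)$. The first two terms of (A.2) are unchanged.

**Proof of Proposition 3.** Here $q_{SE}=q$ and $\vartheta\equiv1/3$. The treatment of the first two terms of (A.2) used only Proposition 1(a). Hence $Z_{m,n}-\sqrt m\,\mathbf ER_{1,n}$ converges in distribution to $\mathcal N(0,1/3)$ in both cases. Also $\mathbf EV_n=1/2$.

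(a) We have
$$\mathbf ER_{1,n}=\mathbf E(V_n-1/2)_+^{3/2}\ge n^{-3/4}\,\mathbf P\big(V_n>1/2+n^{-1/2}\big).$$
The last factor is the probability that a binomial variable with parameters $n$ and $1/2+n^{-1/2}$ is smaller than $(n+1)/2$. By the normal approximation to the binomial law, it tends to $\mathbf P(\mathcal N(0,1)<-2)>0$. So $\sqrt m\,\mathbf ER_{1,n}$ is eventually at least a positive multiple of $n^{1/8}$.

(b) By (2), $\sqrt m\,\mathbf ER_{1,n}=\frac n2\mathbf{Var}\,V_n=\frac{n}{8(n+2)}\to\frac18$. $\square$

**Proof of Proposition 4.** Choose $\delta>0$ with $[\alpha-\delta,\alpha+\delta]\subset(0,1)$, and put
$$G=|q_1(\alpha-\delta)|+|q_1(\alpha+\delta)|\in L^2 .$$
Since $|q_1|\le G$ on this interval, the proof that $D_{1,N}\to0$ almost surely is unchanged. Together with the strong law for the $q_i(\alpha)$, this gives the iterated limit.

Suppose that $\mathbf E|X_{1,r:s}|^p<\infty$, with $p=1$ or $p=2$. The density of $U_{1,j:n}$ is
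$$\beta_{j,n}(u)=\frac{n!}{(j-1)!\,(n-j)!}\,u^{j-1}(1-u)^{n-j}.$$
We bound it away from $\alpha$. Estimates of this kind are classical for moments of sample quantiles; see [2]. Hoeffding's inequality [11] implies that $\binom \nu k u^k(1-u)^{\nu-k}\le e^{-2\nu(k/\nu-u)^2}$ for $0\le k\le\nu$. For large $n$, the ratio $(j-r)/(n-s)$ lies within $\delta/2$ of $\alpha$. Then, for $|u-\alpha|>\delta$,
$$\frac{\beta_{j,n}(u)}{\beta_{r,s}(u)}\le n^s\binom{n-s}{j-r}u^{j-r}(1-u)^{n-s-j+r}\le n^se^{-(n-s)\delta^2/2}=:\varepsilon_n .$$
Hence $T_n=|q_1(V_n)|\,\mathbf 1\{|V_n-\alpha|>\delta\}$ satisfies $\mathbf ET_n^p\le\varepsilon_n\mathbf E|X_{1,r:s}|^p$ for large $n$. Since $\sum_n\varepsilon_n<\infty$ and
$$D_{1,N}\le 2G+\Big(\sum_{n\ge N}T_n^p\Big)^{1/p},$$
we have $D_{1,N}\in L^p$ for large $N$. Dominated convergence gives $\mathbf ED_{1,N}^p\to0$. With $p=1$, this is all that the proof of (3) needs.

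With $p=2$, it remains to bound the bias. By B2 and the boundedness of $q_{SE}$ on $[\alpha-\delta,\alpha+\delta]$, inequality (A.1) holds on $(0,1)$ once $|q_{SE}(u)|\,\mathbf 1\{|u-\alpha|>\delta\}$ is added to its right side. At $u=V_n$, this extra term has mean at most $\mathbf ET_n=O(\varepsilon_n)$. Thus $\mathbf ER_{1,n}=O(1/n)$ as before, and (A.2) gives (b).

Finally, suppose that no $X_{1,r:s}$ is integrable. The averages of i.i.d. nonintegrable variables are almost surely unbounded, by the converse of the strong law. So, almost surely, $\limsup_{m\to\infty}|\overline{\hat q}_j|=\infty$ for every $n$, and (3) fails. $\square$
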